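\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}

\title{Stable Algorithms for the Set-Cover Instance Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{set-cover instance game} of Johnson and Lu, each agent buys a subset of an $n$-element universe and is rewarded if a set-cover algorithm selects it. Under the greedy algorithm this game often has no pure Nash equilibrium. We ask: \emph{How much accuracy must an algorithm give up to guarantee a pure equilibrium, without knowing the agents' costs?}

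We show that every set-cover algorithm can be modified, deterministically and with polynomial overhead, so that a pure equilibrium exists for all monotone, agent-specific costs. One modification turns an approximation ratio $\rho$ into at most $\max\{\rho,600\}$. Another turns an additive error $\delta$ into at most $\max\{\delta,O(\sqrt n)\}$. With at least $2n$ agents, no deterministic algorithm with this guarantee has ratio below $2$, and the order $\sqrt n$ is optimal, even among randomized algorithms whose error bound always holds. When all elements have one common cost, and there are again at least $2n$ agents, the optimal additive error of a deterministic algorithm is $(2n)^{1/3}+O(1)$, whereas one fair coin brings it down to at most $2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

When strategic agents supply the input to an algorithm, choosing the algorithm amounts to choosing a game. Johnson and Lu \cite{JL14} call such games \emph{algorithm instance games}. Their main example is a hiring game. Each of $m$ candidates acquires some of $n$ skills, paying $\alpha$ per skill. An employer runs a set-cover algorithm to hire a small team that has every skill on offer, and each hired candidate receives $\beta$. Johnson and Lu show that under the deterministic greedy algorithm there is no pure Nash equilibrium once $m>n\ge 2$ and $\alpha<\beta/2$.

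For example, take two skills and three candidates. If two candidates hold one skill each, the third buys both skills and displaces them. They withdraw, the third candidate drops a skill to save money, and the others return. An exact algorithm behaves in the same way. Suppose instead that the employer hires the first two candidates when both hold both skills, and hires only the other one if either cuts back. Now nobody wants to move. The employer has obtained an equilibrium at the price of one unnecessary hire.

This suggests treating the existence of an equilibrium as a requirement on the algorithm. We call an algorithm \emph{stable} if its game has a pure Nash equilibrium whatever the costs may be, and we ask: \emph{How accurate can a stable set-cover algorithm be?}

Two forces work against accuracy. A candidate keeps a large skill set only if others could replace all of it, and those others must themselves be hired to stay in the market. So large skill sets cause redundant hires. If skill sets are small, on the other hand, an outsider can offer to replace many employees at once, and the employer has to refuse. In this paper we determine the cost of balancing these forces, both in the original game and when each candidate has an arbitrary monotone cost function.

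%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Discussion and Related Work}
\label{sec:intro:related}

The closest work is \cite{JL14}, which defines the game and analyzes two versions of the greedy algorithm. We use its observation that an agent who alone holds an element will discard all others. The cycle above resembles the one that rules out pure equilibria in all-pay auctions \cite{BKV96}. We know of no earlier bounds on the accuracy of stable set-cover algorithms. In covering games such as \cite{PVV12} the agents build a solution to a fixed instance. Work on greedy auctions \cite{LB10} lets agents supply the instance, but studies welfare at equilibrium.

Rules that guarantee pure equilibria have been designed for cost sharing \cite{CRV10,GMW14}, for recommendation systems \cite{BT18}, and for paying agents with unknown participation costs out of a budget \cite{ABL26}. The usual method is to make the game a potential game, and for the separable cost-sharing rules of \cite{GMW14} a form of potential is necessary. Exact potentials are of little use here: for $m>n$ they force an approximation ratio of $\Omega(n/\log n)$, as we show at the end of \S\ref{sec:ratio}.

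Our constructions borrow three standard ideas. We assign roles to agents by a serial dictatorship (see \cite{Sve99}), whose monotonicity is of a kind familiar from matching markets \cite{Cra91}. We use redundancy to recognize and ignore a lone deviator, as in Nash implementation \cite{Mas99}. We also use a modular sum of the agents' messages, a device that appears with a different purpose in \cite{Sai88}. The difficulty specific to our setting is that messages are costly sets, and that an accurate algorithm cannot ignore a deviator who improves the optimum too much.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Summary of Results}
\label{sec:intro:results}

Theorem~\ref{thm:ratio} shows that stability for all monotone costs is compatible with a constant approximation ratio, and with ratio $\ln n+O(1)$ in polynomial time. The other results concern the \emph{surplus} of an algorithm, which is the largest number of hires it ever makes beyond the optimum. For $m\ge 2n$ and unrestricted running time, the least surplus of a stable algorithm is as follows.
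\begin{center}
\begin{tabular}{l|ll}
 & Deterministic & Randomized\\ \hline
Monotone costs & $\Theta(\sqrt n)$ (Thm.~\ref{thm:surplus}) & $\Theta(\sqrt n)$ (Thms.~\ref{thm:surplus}, \ref{thm:coin})\\
Cost $\alpha$ per element & $(2n)^{1/3}+O(1)$ (Thm.~\ref{thm:uniform}) & at most $2$ (Thm.~\ref{thm:coin})
\end{tabular}
\end{center}
The accuracy guarantees hold on every instance, and none of our algorithms is told the costs. Each lower bound uses a single cost profile, so it holds even for algorithms that know the costs.

Section~\ref{sec:model} gives the model and the algorithm behind our main results. Section~\ref{sec:analysis} treats deterministic (\S\S\ref{sec:ratio}--\ref{sec:uniform}) and non-deterministic (\S\ref{sec:coin}) algorithms. Section~\ref{sec:con} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
\label{sec:model}

Let $\calU=\{e_1,\dots,e_n\}$ be the universe and $M=\{1,\dots,m\}$ the set of agents. The words \emph{earlier} and \emph{first} refer to the agents' indices. Agent $i$ plays a set $S_i\subseteq\calU$. A \emph{cover} for the profile $\calS=(S_1,\dots,S_m)$ is a set $\calC$ of agents whose sets are nonempty and have union $\calU'=\bigcup_i S_i$. We call the members of $\calC$ \emph{hired}. Equal sets played by different agents are always counted separately.

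Let $\opt(\calS)$ be the size of a smallest cover. Let $\lp(\calS)$ be the minimum of $\sum_i x_i$ over all $x\ge0$ with $\sum_{i:e\in S_i}x_i\ge1$ for every $e\in\calU'$. Then $\lp(\calS)\le\opt(\calS)$, and $\lp(\calS)$ can be computed in polynomial time.

An algorithm $\A$ returns a cover $\A(\calS)$ for every profile. It may depend on $\calU$ and $M$, but not on the costs or the reward. It has \emph{ratio} at most $\rho$ if $|\A(\calS)|\le\rho\,\opt(\calS)$ for all $\calS$, and \emph{surplus} at most $\delta$ if $|\A(\calS)|\le\opt(\calS)+\delta$ for all $\calS$. For a randomized algorithm these bounds must hold with probability one. The utility of agent $i$ is
\[
u_i(\calS)=\beta\Pr[i\in\A(\calS)]-c_i(S_i),
\]
where $\beta>0$. Costs are \emph{monotone} if $c_i(\emptyset)=0$ and $c_i(S)\le c_i(T)$ whenever $S\subseteq T$. They are \emph{uniform} if $c_i(S)=\alpha|S|$ for a common $\alpha>0$, which is the model of \cite{JL14}. An algorithm is \emph{stable} for a class of costs if its game has a pure Nash equilibrium for every $\beta>0$ and every cost profile in the class.

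%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Stabilizing Algorithm}
\label{sec:model:alg}

Call a set a \emph{token} if it has two or three elements, and \emph{large} if it has at least four. The tokens in a profile are \emph{accepted} if the sum of their sizes is $3$ or a multiple of $4$. Tokens let the employer buy off a few dangerous agents with cheap jobs without offering the same jobs to everyone.

Algorithm~\ref{alg:stab} modifies a given algorithm $\A$. It uses a budget function $f$ and a rule $\R$ that selects some of the agents who play singletons or large sets. We give two choices of $(\R,f)$ in Section~\ref{sec:analysis}. Both are deterministic and computable in polynomial time.

\begin{algorithm}[ht]
\caption{Stabilizing a set-cover algorithm $\A$.}
\label{alg:stab}
\begin{algorithmic}[1]
\State $\calC\gets\R(\calS)$
\If{the tokens are accepted}
  \State add to $\calC$ every agent who plays a token
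\EndIf
\While{some $e\in\calU'$ is not covered by $\calC$}
  \State for the least such $e$, add to $\calC$ the first agent whose set contains $e$
\EndWhile
\If{$|\calC|\le f(\lp(\calS))$}
  \State \Return $\calC$
\EndIf
\State \Return $\A(\calS)$
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Equilibrium Analysis}
\label{sec:analysis}

Throughout, \emph{equilibrium} means pure Nash equilibrium. We begin with three tools. The first gives the necessary conditions behind our lower bounds. An element is \emph{private} if it lies in exactly one agent's set.

\begin{lemma}
\label{lem:nec}
Let the costs be strictly increasing under inclusion, and let $\calS$ be an equilibrium under any algorithm.
\begin{enumerate}
\item[(a)] Agent $i$ is hired with probability at least $c_i(S_i)/\beta$. In particular, a deterministic algorithm hires every agent with a nonempty set.
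\item[(b)] A set with a private element is a singleton.
\item[(c)] Suppose $S_i=\emptyset$ and $c_i(T)<\beta$. If $i$ switches to $T$, then with positive probability $i$ is not hired. Consequently $T\subseteq\calU'$, and if all elements of $T$ are private, the surplus is at least $|T|-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Playing $\emptyset$ yields utility $0$, which gives (a). An agent who keeps only a private element is hired for certain, which gives (b). In (c), the switch would otherwise be profitable. A cover that omits $i$ is also a cover for $\calS$, so $T\subseteq\calU'$ and this cover has at least $\opt(\calS)$ members. If all elements of $T$ are private, then by (b) the set $T$ replaces $|T|$ singletons in an optimal cover for $\calS$. The new optimum is thus at most $\opt(\calS)-|T|+1$.
\end{proof}

The second tool gives sufficient conditions. For a set $K$ of agents, we can assign sizes in $\{2,3\}$ whose sum is accepted. The sums $0,3,4$ serve for $|K|=0,1,2$, and for $|K|\ge3$ the interval $[2|K|,3|K|]$ contains a multiple of $4$. We say that $K$ plays \emph{standard tokens} if each member plays a cheapest set of its assigned size. A switch by $i$ to a nonempty set $T$ is \emph{tempting} if $c_i(T)<c_i(S_i)$, or if $S_i=\emptyset$ and $c_i(T)<\beta$.

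\begin{lemma}
\label{lem:suff}
Let the costs be monotone. Suppose that in $\calS$ the agents of $K$ play standard tokens, nobody else plays a token, and the following hold.
\begin{enumerate}
\item[(E1)] Every agent pays at most $\beta$, and $\R(\calS)$ contains all agents who play singletons or large sets.
\item[(E2)] After any tempting switch by $i$ to $T$, the agents selected by $\R$ cover $T$ and do not include $i$.
\item[(E3)] If some tempting switch has $|T|=3$, then $K\ne\emptyset$.
\item[(E4)] In $\calS$, and after any tempting switch, the number of nonempty sets is at most $f(\lp)$.
\end{enumerate}
Then $\calS$ is an equilibrium under Algorithm~\ref{alg:stab}.
\end{lemma}

\begin{proof}
By (E4), the algorithm returns $\calC$ on all these profiles. By (E1), every agent with a nonempty set in $\calS$ is hired and has nonnegative utility. So a profitable switch must be tempting and must get the deviator $i$ hired. By (E2), neither $\R$ nor the while loop hires $i$.

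It remains to check that the tokens are not accepted when $T$ is a token. Let $\sigma$ be their total size in $\calS$. If $i\notin K$, the total becomes $\sigma+2$ or $\sigma+3$. This is accepted only if $\sigma=0$ and $|T|=3$, which (E3) excludes. If $i\in K$, a strictly cheaper token must be a pair replacing a triple. Then $\sigma=3$ or $\sigma\in\{8,12,\dots\}$, and $\sigma-1$ is not accepted.
\end{proof}

The third tool is a procedure for constructing profiles, which we call a \emph{draft}. It is used only in the analysis. Its input is a set $N$ of agents, an integer $t\ge3$, and a family $\calX$ of disjoint sets called \emph{pieces}. Each piece is either a singleton, with one seat, or a large set, called a \emph{block}, with two seats. There is also one \emph{spare seat}. In increasing order, each $i\in N$ takes the cheapest of these options:
\begin{enumerate}
\item stay \emph{idle}, at price $\beta$;
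\item take a free seat on a piece $X$, at price $c_i(X)$;
\item take the spare seat if it is free, at price $\min_{|T|=3}c_i(T)$;
\item join the \emph{pool}, at price $c_i(T_i)$, where $T_i$ is a cheapest union of $t$ pieces.
\end{enumerate}
The pool has unlimited room, and a minimum over no sets is $\infty$. Ties are broken in the order listed, and among pieces by their least elements. Let $p_i$ be the price of the option that $i$ takes, so $p_i<\beta$ unless $i$ is idle. A piece is \emph{full} if all its seats are taken. For monotone costs, the definition gives two facts.
\begin{enumerate}
\item[(D1)] A piece $X$ with $c_i(X)<p_i$ is full before $i$'s turn. If $i$ joins the pool, the same holds when $c_i(X)=p_i$.
\item[(D2)] A set $T$ with $c_i(T)<p_i$ contains fewer than $t$ pieces. If also $|T|=3$, the spare seat is taken before $i$'s turn.
\end{enumerate}

\begin{lemma}
\label{lem:mono}
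Let the costs be monotone. Consider drafts $(N,t,\calX)$ and $(N',t',\calX')$ with $N'\subseteq N$, $t'\ge t$ and $\calX'\subseteq\calX$, where all agents in $N\setminus N'$ join the pool in the first draft. For every $i$, once the agents up to $i$ have moved, each piece of $\calX'$ and the spare seat have at least as many occupants in the second draft as in the first.
\end{lemma}

\begin{proof}
We use induction on $i$. The claim could fail only if, in the first draft, $i$ takes a seat at a place where the two drafts have equally many occupants. Then $i\in N'$, and this seat is available in the second draft at the same price. Every other option available in the second draft is available in the first at no greater price. For seats this is the induction hypothesis, and for the pool it is monotonicity of $c_i$. Hence $i$ takes the same seat in both drafts.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
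\subsection{The Deterministic Case: Approximation Ratio}
\label{sec:ratio}

We look for an equilibrium in which each block is played by two agents, so that neither can cut back. Agents who would like to cover nearly all the full pieces receive tokens. If there are too many such agents, their sets overlap heavily, and we can merge pieces instead.

The rule $\R_1$ has three steps.
\begin{enumerate}
\item[(i)] For each large set played at least twice, select the first two agents who play it.
\item[(ii)] Select each agent whose set is large and has an element that lies in no other agent's large set or singleton.
\item[(iii)] For each element $e$ not covered in (i) or (ii), select the first agent, if any, who plays $\{e\}$.
\end{enumerate}
Let $\A_1$ be Algorithm~\ref{alg:stab} with rule $\R_1$ and budget $f(x)=600x$.

\begin{theorem}
\label{thm:ratio}
\leavevmode
\begin{enumerate}
\item For every algorithm $\A$ and all $n,m$, the algorithm $\A_1$ is stable for monotone costs. It returns either $\A(\calS)$ or a cover of size at most $600\,\opt(\calS)$.
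\item If $n\ge2$ and $m\ge2n$, no deterministic algorithm with ratio less than $2$ is stable, even for uniform costs.
\end{enumerate}
\end{theorem}

Fix monotone costs, and let $\calX$ be a partition of $\calU$ into singletons and blocks. A block $B$ is \emph{supported} if there is a family $\calY\subseteq\calX$ containing $B$ such that at least $4|\calY|$ agents $i$ satisfy
\begin{equation}
\label{eq:support}
c_i(B)<\beta\qquad\text{and}\qquad c_i(B)<c_i(X)\ \text{ for all }X\in\calX\setminus\calY .
\end{equation}
Among the partitions in which every block is supported, fix an $\calX$ with the fewest pieces. One exists, since the partition into singletons qualifies.

Let $h(t)$ be the number of full pieces at the end of the draft $(M,t,\calX)$. It is at most $n$, and it is nondecreasing in $t$ by Lemma~\ref{lem:mono}. Fix the least $t\ge12$ with $32(h(t)-t)\le t-12$. Put $h=h(t)$, $d=h-t$ and $d^+=\max\{d,0\}$. Then
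\begin{equation}
\label{eq:t}
32d+12\le t\le 32d^++44 .
\end{equation}
The upper bound is clear for $t=12$. For $t>12$, minimality gives $32(d+1)\ge32(h(t-1)-t+1)\ge t-12$. The next two lemmas concern the draft $(M,t,\calX)$.

\begin{lemma}
\label{lem:pool}
Fewer than $2t$ agents join the pool.
\end{lemma}

\begin{proof}
Suppose otherwise. By (D1), each pool agent's set $T_i$ consists of $t$ full pieces. So $d\ge0$, and $T_i$ omits exactly $d$ full pieces. Give each full piece a weight equal to the fraction of pool agents who omit it. The weights sum to $d$.

Leave the pieces of weight above $1/8$ alone. Go through the other full pieces, adding each to the current group if the group's weight stays at most $1/2$, and starting a new group with it otherwise. Every group but the last has weight above $3/8$, and hence at least four members. Merge each group with at least four members into one block, whose weight is that of the group.

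Let $\calY$ be the family that now replaces the $h$ full pieces. All but at most three of its members have weight above $1/8$. By \eqref{eq:t},
\[
|\calY|\le 8d+3\le t/4<h,
\]
so the new partition has fewer pieces than $\calX$. We obtain a contradiction by showing that all its blocks are supported.

A newly merged block $B$ lies in $T_i$ for at least half of the pool, and so for at least $t\ge4|\calY|$ agents. These agents have $c_i(B)\le p_i<\beta$. A piece $X$ outside $\calY$ was not full, so $c_i(X)>p_i$ by (D1). Thus $\calY$ witnesses that $B$ is supported.

For a surviving old block with witness $\calY_0$, take the new pieces that contain a member of $\calY_0$. There are at most $|\calY_0|$ of them. Every other new piece contains an old piece outside $\calY_0$, so \eqref{eq:support} still holds for the same agents.
\end{proof}

\begin{lemma}
\label{lem:full}
Every block is full.
\end{lemma}

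\begin{proof}
Suppose that a block $B$ with witness $\calY$ is not full. Every agent satisfying \eqref{eq:support} could have taken a seat on $B$, and so has $p_i\le c_i(B)$. Such an agent is neither idle nor seated on a piece outside $\calY$. At most $2|\calY|-1$ agents sit on pieces of $\calY$, and at most one has the spare seat. So at least $2|\calY|$ of these agents are in the pool. For any one of them, each of the $t$ pieces in $T_i$ costs at most $p_i\le c_i(B)$ and therefore belongs to $\calY$. Hence $|\calY|\ge t$, contradicting Lemma~\ref{lem:pool}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
In part 1 the size bound is immediate, so we construct an equilibrium. Agents seated on a piece play that piece, and idle agents play $\emptyset$. The set $K$, consisting of the pool and the holder of the spare seat (if any), plays standard tokens. Every agent pays at most $p_i$, so a tempting switch has $c_i(T)<p_i$. We check the conditions of Lemma~\ref{lem:suff}. Condition (E1) follows from Lemma~\ref{lem:full}, and (E3) follows from (D2).

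For (E2), let $i$ make a tempting switch to $T$, and consider a block $B$. If $i$ did not hold $B$, step (i) selects its two holders. This is so even if $T=B$, since both holders then precede $i$ by (D1). If $i$ did hold $B$, then $T\not\supseteq B$ because $T$ is cheaper, and step (ii) selects the other holder. So every block is covered by a selected agent other than $i$, and step (i) does not select $i$. Each element of $T$ outside the blocks is played as a singleton by an agent earlier than $i$, by (D1). Hence steps (ii) and (iii) do not select $i$ either, and the selected agents cover $T$.

For (E4), Lemma~\ref{lem:pool} and \eqref{eq:t} bound the number of nonempty sets, including the deviator's, by
\[
2h+2t+1=4t+2d+1\le130d^++177 .
\]
By (D2), at most $t-1$ full pieces lie inside $T$, and the deviator has left at most one more. So we can choose $d^+$ elements of the instance outside $T$, all from different pieces. No set contains more than three of them, and therefore $\lp\ge d^+/3$. The same holds without a switch. Also $\lp\ge1$ unless all sets are empty. The number of nonempty sets is thus at most $567\,\lp$.

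For part 2, take $\alpha<\beta/n$ and suppose that $\calS$ is an equilibrium. Fewer than $2n$ agents are hired, so by Lemma~\ref{lem:nec}(a) some agent $i$ plays $\emptyset$. If $i$ switches to $\calU$, the optimum is $1$, so the algorithm hires a single agent $j$. By Lemma~\ref{lem:nec}(c) we have $j\ne i$, and hence $S_j=\calU$. Thus only one agent is hired in $\calS$ too, and $S_j$ is the only nonempty set. This contradicts Lemma~\ref{lem:nec}(b).
\end{proof}

The greedy algorithm has ratio at most $H_n=1+\frac12+\dots+\frac1n$ \cite{Joh74,Lov75}. Taking $\A$ to be an exact algorithm or the greedy algorithm gives the following.

\begin{corollary}
Some deterministic algorithm with ratio at most $600$ is stable for monotone costs. So is some deterministic polynomial-time algorithm with ratio at most $\max\{H_n,600\}$.
\end{corollary}

No exact potential could prove this. Suppose that $m>n$ and that an algorithm with ratio $\rho$ induces an exact potential game. Adding back the costs and dividing by $\beta$ gives a potential for the hiring probabilities. Starting from the empty profile, let $n$ agents enter with distinct singletons, and one more agent with $\calU$. If the singletons enter first, the potential rises by at least $n$. If $\calU$ enters first, it contributes $1$. If the singletons then follow in random order, the $j$th contributes at most $\rho/j$ in expectation, since it is uniform among the $j$ present and at most $\rho$ agents are hired. Hence $n\le1+\rho H_n$.

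%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Deterministic Case: Surplus}
\label{sec:surplus}

To keep the surplus at $O(\sqrt n)$, we use only $O(\sqrt n)$ sets other than singletons. Agents who can afford $\sqrt n$ elements may share very few of them, so we no longer ask them to play equal sets. Instead, three teams each cover a common region $W$ twice. A deviator can disturb at most two teams. An agent announces its team by the number of elements it holds outside $W$.

The rule $\R_2$ first computes the set $W^*$ of elements that lie in at least five large sets. For $j\in\{3,4,5\}$, \emph{team $j$} consists of the agents whose sets meet $W^*$ and have exactly $j$ elements outside it. A team is \emph{sound} if each element of $W^*$ lies in exactly two of its sets and every other element lies in at most one. The rule selects all sound teams. For each $e\notin W^*$ it also selects the first agent, if any, who plays $\{e\}$. Let $\A_2$ be Algorithm~\ref{alg:stab} with rule $\R_2$ and budget $f(x)=x+42\lceil\sqrt n\rceil$.

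\begin{theorem}
\label{thm:surplus}
\leavevmode
\begin{enumerate}
\item For every algorithm $\A$ and all $n,m$, the algorithm $\A_2$ is stable for monotone costs. It returns either $\A(\calS)$ or a cover of size at most $\opt(\calS)+42\lceil\sqrt n\rceil$.
\item If $m\ge2n$, every deterministic algorithm that is stable for monotone costs has surplus at least $\lfloor\sqrt n\rfloor-1$. This holds even if stability is required only for additive, agent-specific costs.
\end{enumerate}
\end{theorem}

Fix monotone costs, and put $s=\lceil\sqrt n\rceil$ and $t=30s$. We build a list of \emph{recruits}, which is initially empty. Each recruit $i$ has a price $p_i$, a $t$-element set $T_i$, a five-element \emph{badge} $B_i\subseteq T_i$, and one of six \emph{layers}. Badges are pairwise disjoint. A layer \emph{reaches} $e$ if $e\in T_i$ for some recruit $i$ in that layer. Let $W$ be the set of elements that lie in no badge and are reached by all six layers.

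Run the draft on the non-recruits, with threshold $t$ and the singletons of $\calU\setminus W$ as pieces. If the pool is empty, stop. Otherwise recruit one pool agent $i$, who keeps the $p_i$ and $T_i$ of this draft. Choose $B_i$ disjoint from the earlier badges, and put $i$ in a layer that so far misses the most elements of $T_i$. Update $W$ and repeat. For an agent who is never recruited, $p_i$ denotes the price in the final draft.

\begin{lemma}
\label{lem:recruit}
The process stops with fewer than $2s$ recruits. At the end, the following hold for every agent $i$ and every set $T$ with $c_i(T)<p_i$.
\begin{enumerate}
\item[(a)] $|T\setminus W|<t$, and in the final draft each element of $T\setminus W$ is held by an agent earlier than $i$.
\item[(b)] If $|T|=3$, the spare seat is taken in the final draft.
\end{enumerate}
\end{lemma}

\begin{proof}
For each of the first $2s$ recruits a badge can be chosen, and at least $t-10s=20s$ elements of $T_i$ remain outside all badges. These elements were not in $W$, so each is missed by some layer. The chosen layer therefore reaches at least $20s/6>3s$ new elements. After $2s$ recruits there would be more than $6s^2\ge6n$ pairs of a layer and an element it reaches, which is impossible.

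A new badge is disjoint from $W$, so $W$ only grows, and Lemma~\ref{lem:mono} applies to consecutive drafts. By (D1) and (D2), both claims hold in the draft that defines $p_i$. By Lemma~\ref{lem:mono}, they persist to the end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
For part 1 we again construct an equilibrium. In each layer, assign each $e\in W$ to one recruit $i$ with $e\in T_i$. Let $Q_i$ be the set assigned to $i$. The recruits with $Q_i\neq\emptyset$ form the teams: layers 1 and 2 form team 3, layers 3 and 4 form team 4, and layers 5 and 6 form team 5.

A member $i$ of team $j$ plays $Q_i\cup D_i$, where $D_i$ is a $j$-element subset of $\calU\setminus W$. We require that the sets $D_i$ within a team be disjoint and that $c_i(Q_i\cup D_i)\le p_i$. Taking $D_i\subseteq B_i$ meets these requirements. Among all choices that meet them, take one of least total cost. The set $K$, consisting of the other recruits and the holder of the spare seat in the final draft (if any), plays standard tokens. Agents seated on singletons in the final draft play them, and idle agents play $\emptyset$. Everyone pays at most $p_i$, so Lemma~\ref{lem:recruit} applies to every tempting switch.

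Each element of $W$ lies in six large sets, and every other element lies in at most three. Hence $W^*=W$, both in this profile and after any one agent switches. Before a switch all three teams are sound, which gives (E1). Lemma~\ref{lem:recruit}(b) gives (E3).

For (E2), let $i$ make a tempting switch to $T$. Some team contains $i$ neither before nor after the switch. It remains sound and covers $W$. By Lemma~\ref{lem:recruit}(a), the set $T\setminus W$ is covered by selected singletons of earlier agents. So $i$ can be selected only as a member of a sound team. If $i$ is new to that team, an element of $T\cap W$ lies in three of its sets, so it is not sound. If $i$ was already a member, soundness forces $T\cap W=Q_i$ and makes $T\setminus W$ disjoint from the teammates' sets. Then $T\setminus W$ is an admissible and cheaper choice of $D_i$, a contradiction.

For (E4), suppose there are $g\le 2s-1$ recruits and $a$ agents who play singletons. There are at most $a+g+2$ nonempty sets, including the deviator's. Of the $a$ singleton elements, discard the deviator's own and those that lie in $T$, in a recruit's set, or in the spare-seat holder's token. At least $a-1-(t-1)-5g-3$ elements remain. They lie only in singletons, so $\lp\ge a-5g-t-3$. The number of nonempty sets exceeds this by at most $6g+t+5<42s$. Lemma~\ref{lem:suff} now gives part 1.

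For part 2, let $r=\lfloor\sqrt n\rfloor$ and choose $r$ disjoint groups of $r$ elements. Attach $r+1$ agents to each group, which is possible since $r(r+1)\le2n$. An element costs $\beta/(2r)$ to the agents attached to its group, and $2\beta$ in every other case. Consider an equilibrium. By Lemma~\ref{lem:nec}(a), each nonempty set lies in its owner's group, and all agents with nonempty sets are hired.

Assume that the surplus is less than $r$. The optimum is the sum of the groups' optima, so in some group the nonempty sets form a minimum cover of their union. There are at most $r$ of these sets, so one agent of the group plays $\emptyset$. By Lemma~\ref{lem:nec}(c), the whole group is covered. Every set in a minimum cover has a private element, so by Lemma~\ref{lem:nec}(b) the sets are $r$ distinct singletons. Lemma~\ref{lem:nec}(c), with $T$ the whole group, shows that the surplus is at least $r-1$.
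\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Deterministic Case: Uniform Costs}
\label{sec:uniform}

Suppose now that every agent can afford $k$ elements. An equilibrium of singletons requires a surplus of about $k$. The alternative is to cover each element twice, so that elements become edges of a graph on the agents. The redundant hires then form an independent set, and disjoint cliques keep its size near $2n/k^2$. The two quantities meet at $k=(2n)^{1/3}$.

\begin{theorem}
\label{thm:uniform}
For all sufficiently large $n$ and all $m\ge2n$, the least surplus $\delta$ of a deterministic algorithm that is stable for uniform costs satisfies
\[
\lfloor(2n)^{1/3}\rfloor-1\le\delta\le\lceil(2n)^{1/3}\rceil+1 .
\]
\end{theorem}

We first construct the profiles based on cliques.

\begin{lemma}
\label{lem:clique}
Let $r=\lceil(2n)^{1/3}\rceil$ and $r+3\le k<r^2/2$. There is a family of $V=O(n^{2/3})$ nonempty sets of size at most $k$, with union $\calU$ and optimum $V-a$ for some $a\le r$, such that:
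\begin{enumerate}
\item[(a)] each set is omitted by some optimal cover;
\item[(b)] adding a set $T$ with $|T|\le k$ lowers the optimum by at most $r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\calU$ into $a=\lceil n/\binom k2\rceil\le r$ nonempty parts of size at most $\binom k2$. For a part of size $\ell$, let $v$ be the largest integer with $\binom v2\le\ell$. Identify the elements of the part with the edges of a complete graph on $v$ new vertices, together with $\ell-\binom v2\le v-1$ further edges parallel to distinct edges of a Hamilton path. Further edges occur only if $v<k$, so all degrees are at most $k$. Each vertex gives one set, consisting of its incident edges. There are $V\le ak=O(n^{2/3})$ sets. A subfamily covers $\calU$ exactly when it omits at most one vertex from each part. So the optimum is $V-a$, and (a) holds.

For (b), consider a cover that uses $T$ and omits $y_j$ vertices from part $j$. Put $x_j=\max\{y_j-1,0\}$ and $X=\sum_jx_j$. The cover has at least $V-a-X+1$ members, so it suffices to show $X\le r+2$. The set $T$ contains all edges between omitted vertices, so $\sum_jx_j(x_j+1)\le2k$. By Cauchy--Schwarz, $X^2/a+X\le2k$. If $X\ge x:=r+3$, then
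\begin{equation}
\label{eq:clique}
x^2\le a(2k-x)\le\Bigl(\frac{r^3}{k(k-1)}+1\Bigr)(2k-x).
\end{equation}

Suppose first that $k\le4r$. From $x(2k-x)\le k^2$ and $k\ge x$ we get $\frac{2k-x}{k(k-1)}\le\frac1{x-1}$. The right side of \eqref{eq:clique} is then at most $r^3/(r+2)+7r-3\le r^2+5r+1$. Suppose next that $k>4r$. The right side is at most $2r^3/k+2k$. This is convex in $k$, so on $[4r,r^2/2]$ it is at most $\max\{r^2/2+8r,\ r^2+4r\}$. In both cases the right side is less than $x^2=r^2+6r+9$, a contradiction.
\end{proof}

Our algorithm uses a list of profiles, called \emph{plans}, any two of which differ in at least three agents' sets. The \emph{plan algorithm} with allowance $\delta$ works as follows. On a plan, it returns a prescribed cover. Suppose the profile differs from a plan in the set of exactly one agent $i$; the plan and $i$ are then unique. The algorithm returns a smallest cover that omits $i$, provided there is one of size at most $\opt+\delta$. In all other cases it returns an optimal cover. Its surplus is at most $\delta$ whenever the prescribed covers are within $\delta$ of optimal.

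\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For the upper bound, let $r=\lceil(2n)^{1/3}\rceil$ and use allowance $r+1$. On each of the following plans, hire all agents with nonempty sets. Agents not mentioned play $\emptyset$.
\begin{itemize}
\item \emph{Singleton plan.} Agent $i\le n$ plays $\{e_i\}$.
\item \emph{Clique plan $k$,} for each $r+3\le k<r^2/2$. Agents $3k+1,\dots,3k+V$ play the family of Lemma~\ref{lem:clique}.
\item \emph{Twin plan.} Split $\calU$ into $r$ nonempty parts of size at most $\lceil r^2/2\rceil$. Each part is played by two of the agents $1,\dots,2r$.
\end{itemize}
For large $n$, the clique and twin plans use only agents up to $n-3$, and any two plans differ in at least three positions. Each prescribed cover is within $r$ of optimal.

If $\alpha\ge\beta$, the empty profile is an equilibrium. Otherwise let $k$ be the largest integer with $k\alpha<\beta$. A set with more than $k$ elements gives utility at most $0$.

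If $k\le r+2$, the singleton plan is an equilibrium. Its hired agents have the greatest possible utility. An outsider with at most $k$ elements lowers the optimum by at most $r+1$, and so is refused. If $r+3\le k<r^2/2$, use clique plan $k$, and if $k\ge r^2/2$, use the twin plan. In both cases all utilities are nonnegative, and any agent who switches to a set of size at most $k$ is refused. For the clique plan this is Lemma~\ref{lem:clique}. For the twin plan, some cover with $r$ members omits the deviator.

For the lower bound, let $k=\lfloor(2n)^{1/3}\rfloor$ and $\beta/\alpha=k+\frac12$. Suppose that an algorithm with surplus at most $k-2$ has an equilibrium. By Lemma~\ref{lem:nec}(a), all agents with nonempty sets are hired, and their sets have size at most $k$. Fewer than $2n$ agents are hired, so some agent plays $\emptyset$. By Lemma~\ref{lem:nec}(c), every element is covered and at most $k-1$ elements are private.

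For each other element, draw an edge between two agents who hold it. This multigraph has at least $n-k+1$ edges and maximum degree at most $k$. It therefore has at least $2(n-k+1)/k$ non-isolated vertices. Among these, a greedy choice gives an independent set $I$ with
\[
|I|\ge\frac{2(n-k+1)}{k(k+1)}>k-2,
\]
where the last step uses $2n\ge k^3$. By Lemma~\ref{lem:nec}(b), no member of $I$ has a private element. Every other element keeps an endpoint outside $I$. So removing $I$ from the hired agents leaves a cover, and the surplus exceeds $k-2$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Non-Deterministic Case}
\label{sec:coin}

A coin lets the employer keep two agents in the market while hiring only one of them. This works if each pays at most $\beta/2$. It does not help when merely entering the market costs nearly $\beta$.

\begin{theorem}
\label{thm:coin}
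Let $n\ge3$ and $m\ge2n$.
\begin{enumerate}
\item Some algorithm that tosses at most one fair coin has surplus at most $2$ and is stable for uniform costs.
\item Every randomized algorithm that is stable for monotone costs has surplus at least $\lfloor\sqrt n\rfloor-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, use the plan algorithm with allowance $2$, the singleton plan, and one plan for each $s\in\{2,\dots,n\}$. Plan $s$ cuts $e_1,\dots,e_n$ into $b=\lceil n/s\rceil$ consecutive intervals of $s$ elements, the last possibly shorter. Agents $2j-1$ and $2j$ play the $j$th interval. The coin decides whether the odd or the even ones among these agents are hired, so the cover is optimal.

Any two plans differ at agents 1 and 2. Plans $s<s'$ also differ at agent 3, who holds $e_{s+1}$ only in the former. The singleton plan differs from plan $s$ at agent 3 or 4, since these two agents play equal sets only in plan $s$. So the algorithm is well defined.

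If $\beta/\alpha<4$, the empty profile or the singleton plan is an equilibrium, as before. Otherwise consider plan $s$ with $s=\min\{n,\lfloor\beta/(2\alpha)\rfloor\}$. Each agent with an interval has utility at least $\beta/2-s\alpha\ge0$. A profitable switch to $T$ therefore needs $|T|<\beta/\alpha$. If $s<n$, this gives $|T|\le2s+1<3s$, so $T$ contains at most three intervals, counting the last one. If $s=n$, there is only one interval. In either case the new optimum is at least $b-2$. Some cover with $b$ members omits the deviator, who is therefore refused.

For part 2, take the groups from the proof of Theorem~\ref{thm:surplus}, with $r=\lfloor\sqrt n\rfloor$. A nonempty subset $S$ of an agent's own group now costs
\[
\beta\Bigl(1-\frac1m+\frac{|S|}{2mr}\Bigr)<\beta,
\]
and every other set costs $2\beta|S|$. These costs are strictly increasing. By Lemma~\ref{lem:nec}(a), in an equilibrium each agent with a nonempty set is left out with probability less than $1/m$. So with positive probability all of them are hired together. The rest of that proof applies unchanged.
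\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}
\label{sec:con}

The lack of pure equilibria in the set-cover instance game is not peculiar to the greedy algorithm. When $n$ is large and $m\ge 2n$, it affects every deterministic algorithm whose surplus is below $\lfloor(2n)^{1/3}\rfloor-1$. Yet a constant factor, or a surplus of order $\sqrt n$, restores existence for all monotone costs at once.

Several questions remain. The best ratio of a deterministic algorithm that is stable for monotone costs lies between $2$ and $600$, and we have not tried to optimize the upper bound. Theorems~\ref{thm:ratio} and \ref{thm:surplus} use different algorithms, and we do not know whether one algorithm can meet both bounds. Our lower bound for randomized algorithms does not address expected surplus. Finally, our results concern the existence of equilibria. Whether an accurate algorithm can also make natural dynamics reach one is open.

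\end{document}
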